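# Minimax Spectral Distortion of Graphical Models under Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of (diagonally dominant) *M*-matrices as Gaussian precision matrices from $n\le p$ observations, with no assumption on eigenvalues, degrees or edge weights. We determine, up to a logarithmic factor, how large each eigenvalue of the relative error must be. Put $x=p\log p/(nr)$. Measured against the median eigenvalue, the $r$-th worst multiplicative error is $1+\Theta(x^{1/4})$ for $x\le1$ and $\Theta(x)$ for $x\ge1$. If the matrix has $s$ nonzero entries, $x^{1/4}$ improves to $\min\{x^{1/4},\sqrt{sx/p}\}$, whereas the linear term is unavoidable even for forests. One estimator attains all these bounds without knowing $s$. In particular, it learns every *M*-matrix within a spectral factor $O\big((p/n)\log(ep/n)\big)$. The adaptive estimator of Ying, Cardoso and Palomar can be worse by a factor of order $\sqrt{n/\log p}$ at every stage.

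## 1 Introduction

A Gaussian distribution is totally positive (MTP₂) exactly when its precision matrix is an *M*-matrix (Karlin and Rinott, 1983). Under this constraint the maximum likelihood estimator (MLE) exists with two observations (Slawski and Hein, 2015; Lauritzen et al., 2019). Under diagonal dominance, one observation is enough (Truell et al., 2021). It is natural to ask how much of the model can be learned when observations are scarce.

Ying et al. (2023) proposed a multiple-stage weighted $\ell_1$ estimator for both constraints. They proved a Frobenius error of order $\sqrt{s\log p/n}$, where $s\ge p$ counts the nonzero entries. Their theorem assumes bounded eigenvalues, a minimal edge weight and $n\gtrsim s\log p$, so it does not apply when $n\le p$. They also left open how the sign constraint affects minimax rates for sparse matrices.

The closest work for $n\le p$ is that of Soloff et al. (2020). They showed that the MLE attains the minimax rate $\sqrt{\log p/n}$ in symmetrized Stein loss when correlations are bounded away from one. This loss is an average over the eigenvalues of the relative error. Their bound allows $p\sqrt{\log p/n}/K$ directions to be wrong by a factor $K\ge2$. They also showed that the MLE overestimates the top covariance eigenvalue by a factor of order at least $p/\sqrt n$ when the truth is the identity.

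Cai et al. (2016) obtained operator-norm rates under row sparsity and bounded eigenvalues. Kelner et al. (2020) removed eigenvalue conditions for graph recovery, assuming a minimal edge strength. Echave-Sustaeta Rodríguez et al. (2026) applied spectral sparsification to a fitted *M*-matrix, with consistency results in fixed dimension.

This paper determines what remains possible when all three assumptions of Ying et al. are removed. It makes three contributions:

- We prove a minimax lower bound for each of the worst $cp$ eigenvalues of the relative error, at every sparsity level. It holds already for diagonally dominant *M*-matrices.
- We construct one estimator that matches these bounds on the whole cone of *M*-matrices, up to a logarithmic factor and in a wide range up to constants. It is wrong by a factor $K\ge2$ in only $O(p\log p/(nK))$ directions, and by a factor $1+\epsilon$ in only $O(p\log p/(n\epsilon^4))$ directions.
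- We show that the sign constraint changes the minimax rate in this loss, and we quantify how far the multiple-stage estimator is from that rate.

Throughout, $c,C,C_0$ are positive absolute constants, and $c,C$ may change between occurrences. We write $\sigma_i$ for the $i$-th largest singular value and $\mathbb R^T$ for the vectors supported on $T\subseteq[p]$. For positive definite $A,B$, $\mu_i(A,B)$ is the $i$-th largest eigenvalue of $B^{-1}A$.

## 2 Preliminaries and Problem Formulation

### 2.1 MTP₂ Gaussian Graphical Models

Let $\mathcal M^p$ be the set of symmetric positive definite $p\times p$ matrices with nonpositive off-diagonal entries. Let $\mathcal M^p_D=\{\Theta\in\mathcal M^p:\Theta\mathbf 1\ge0\}$. For either set $\mathcal S$, the subset $\mathcal S(s)$ consists of the matrices with at most $s$ nonzero entries. Taking $s=p^2$ imposes no sparsity. We use the standard fact that $\Theta^{-1}$ is entrywise nonnegative for $\Theta\in\mathcal M^p$.

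### 2.2 Problem Formulation

We observe $n$ independent samples from $\mathcal N(0,\Sigma^\star)$, where $\Theta^\star=(\Sigma^\star)^{-1}\in\mathcal S(s)$. We assume throughout that
$$C_0\log p\le n\le p,\qquad 3p\le s\le p^2,$$
with $C_0$ large. In particular, $p$ is large.

For a positive definite estimate $\widehat\Theta$, let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $\widehat\Theta\Sigma^\star$, and let $h=\lceil p/2\rceil$. For $r\le h$, define the *distortion* and the *normalized distortion*
$$
D_r=\max\Big\{\mu_r,\frac1{\mu_{p+1-r}}\Big\},\qquad
\bar D_r=\max\Big\{\frac{\mu_r}{\mu_h},\frac{\mu_h}{\mu_{p+1-r}}\Big\}.
$$
Thus $D_1\le K$ means $K^{-1}\Theta^\star\preceq\widehat\Theta\preceq K\Theta^\star$, and $D_r$ discards the $r-1$ worst directions on each side. Normalizing by the median prevents an estimator from hiding a few large errors by misscaling every direction. Both losses are invariant under a change of units, and
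$$\bar D_r\le D_rD_h\le D_r^2. \tag{1}$$

By the Courant–Fischer theorem, $\mu_i(A,B)\ge K$ if and only if $A\succeq KB$ on some $i$-dimensional subspace. It follows that
$$\mu_{i+j-1}(A,A'')\le\mu_i(A,A')\,\mu_j(A',A''). \tag{2}$$

## 3 Proposed Method

The estimator is the sparsest matrix that passes a family of variance tests. Building tests from pairs of points in a net goes back to Yatracos (1985). Here the net consists of spectral sparsifiers of all marginals of the model.

### 3.1 Test Subspaces

Let $S_1$ and $S_2$ be the sample covariance matrices of the first $\lfloor n/2\rfloor$ and the last $\lceil n/2\rceil$ observations.

For each $I\subseteq[p]$ of size one or two, take a $p^{-4}$-net of $\{b\in\mathbb R^I:b^\top S_1b\le4\}$ in the norm $(b^\top S_1b)^{1/2}$. Each net needs at most $(1+4p^4)^2$ points. Their union $\mathcal B$ therefore satisfies $|\mathcal B|+1\le p^{11}$.

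Let $\mathcal N_j$ be the set of sums of at most $j$ matrices $bb^\top$ with $b\in\mathcal B$. Consider an ordered pair $N,N'\in\mathcal N_j$ that are both supported on $T\times T$ and positive definite there, for some $T$ with $|T|\ge r$. Choose an $r$-dimensional subspace $W\subseteq\mathbb R^T$ on which
$$N^{-1}\succeq\mu_r(N^{-1},N'^{-1})\,N'^{-1},$$
with inverses taken on $T$. The collection $\mathcal W_{j,r}$ of these subspaces depends only on $S_1$ and has at most $p^{22j}$ members.

### 3.2 Estimation

For an $r$-dimensional subspace $W$ with basis matrix $V$, define
$$Q_W(\Sigma)=\frac1r\operatorname{tr}\big[(V^\top\Sigma V)^{-1}V^\top S_2V\big].$$
This does not depend on the basis. Set $\epsilon_{j,r}=20\sqrt{j\log p/(nr)}$ and $m=\lfloor c_1n/\log(ep/n)\rfloor$, where $c_1$ is a small absolute constant. For $C_0$ large, $m\ge192$.

We call $\Theta=\Sigma^{-1}\in\mathcal S$ *accepted* if the following two conditions hold.

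- **(T1)** $\tfrac12w^\top S_1w<w^\top\Sigma w<2w^\top S_1w$ for every $w\ne0$ with at most $m$ nonzero entries.
- **(T2)** $|Q_W(\Sigma)-1|<\epsilon_{j,r}$ for all $j,r\ge1$ with $\epsilon_{j,r}\le1/2$ and all $W\in\mathcal W_{j,r}$.

The estimator $\widehat\Theta$ is an accepted matrix with the fewest nonzero entries, or the identity if none exists. Since the inequalities are strict, ties can be broken by a fixed enumeration of rational matrices. The method uses no knowledge of $s$ or of the spectrum. We do not claim that it runs in polynomial time.

## 4 Analysis of Estimation Error

The rates are expressed through the function
$$\psi(x)=x+\min\big\{x^{1/4},\sqrt{sx/p}\big\}.$$
All proofs are in Appendix A.

**Theorem 4.1.** *Let $\mathcal S$ be $\mathcal M^p$ or $\mathcal M_D^p$, and let $\Theta^\star\in\mathcal S(s)$. With probability at least $1-1/p$, the estimator of Section 3 satisfies*
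$$
\max\{D_r,\bar D_r\}\le1+C\,\psi\Big(\frac{p\log p}{nr}\Big)\quad\text{for all }r\le h,
\qquad
\max\{D_1,\bar D_1\}\le C\,\frac pn\log\frac{ep}n .
$$

**Theorem 4.2.** *Let $1\le r\le cp$ and $L=\log(e\min\{r,p/n\})$. For every positive definite estimator there is a $\Theta^\star\in\mathcal M^p_D(s)$ such that, with probability at least $1/10$,*
$$\bar D_r\ge1+c\,\psi\Big(\frac{pL}{nr}\Big).$$
*When $pL\ge nr$, the graph of $\Theta^\star$ can be taken to be a forest.*

For fixed $a>0$, suppose $r\ge p^a$ and $n\le p^{1-a}$. Then $L\asymp\log p$, and the two theorems match up to constants. For $r=1$ they differ by the factor $\log(ep/n)$.

**Remark 4.3.** By (1), Theorem 4.2 also bounds $D_r$ from below, with the same order when $pL\le nr$. When $pL\gg nr$ it gives only the square root for $D_r$. The linear term is sharp among estimators whose median eigenvalue $\mu_h$ is of constant order, which includes every estimator with bounded symmetrized Stein loss.

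The two exponents have different origins. At accuracy $\epsilon$, spectral sparsification describes an *M*-matrix with $p\epsilon^{-2}\log p$ bits. An error $\epsilon$ on $r$ directions is detected with exponent $nr\epsilon^2$. Balancing the two gives the fourth root.

For large errors this count gives no polynomial bound, because a small empirical variance is only weak evidence. Instead we show that a distortion $K$ on $r$ directions leaves a constant distortion on $r/2$ directions of a marginal with $O(p/K+r)$ variables. That marginal is again totally positive, so the same tests apply to it.

The next result concerns the question of Ying et al. about the effect of the sign constraint.

**Proposition 4.4.** *Let $r$ and $L$ be as in Theorem 4.2, and let $x=pL/(nr)$. For every positive definite estimator there is a $\Theta^\star$ with entries of arbitrary sign, at most $s$ nonzero entries and spectrum in $[1/2,3/2]$, such that with probability at least $1/2$,*
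$$\bar D_r\ge1+c\min\{1,\sqrt{sx/p}\}.$$

Up to logarithms, the sign constraint therefore strictly improves the rate whenever $x\ll1$ and the average degree satisfies $s/p\gg x^{-1/2}$. Diagonal dominance brings no further improvement in this loss.

Finally, consider the estimator of Ying et al. With $S$ the sample covariance matrix, its $k$-th stage minimizes
$$-\log\det\Theta+\operatorname{tr}(\Theta S)+\sum_{i\ne j}p_\lambda\big(|\widehat\Theta^{(k-1)}_{ij}|\big)\,|\Theta_{ij}|$$
over $\mathcal S$. Here $p_\lambda(0)=\lambda$, and all weights equal $\lambda$ in the first stage.

**Proposition 4.5.** *Let $1\le r\le cp$. There is a $\Theta^\star\in\mathcal M_D^p(s)$ for which the following holds with probability at least $1-2/p$. For either choice of $\mathcal S$, every $\lambda\ge20\sqrt{\log p/n}$ and every stage,*
$$\min\{D_r,\bar D_r\}\ge1+c\min\Big\{\sqrt{\frac sr},\frac pr\Big\}\sqrt{\frac{\log p}n}.$$

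This range of $\lambda$ contains the value prescribed by their theorem. The example has weak edges and $n\le p$, so it does not contradict that theorem. For $s=p^2$ and $r=1$, their distortion is at least $cp\sqrt{\log p/n}$, while $C(p/n)\log(ep/n)$ is attainable.

## 5 Conclusions

Total positivity alone determines a precision matrix, up to constant factors, in all but about $p\log p/n$ directions. The errors in the remaining directions grow only like $p\log p/(nr)$, and neither sparsity nor diagonal dominance reduces them by more than a logarithm.

Three questions remain open. The first is the exact logarithmic factor for small $r$ or for $n$ close to $p$. The second is the minimax condition number $\mu_1/\mu_p$, which our results place between $cp/n$ and $C(p/n)^2\log^2(ep/n)$. The third is which of these rates can be attained in polynomial time.

## A Proofs

We use the following known results.

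**Sparsification** (Batson et al., 2012). Let $A=\sum_eb_eb_e^\top\succ0$ be $d\times d$ and let $\theta>1$. There are weights $z_e\ge0$, at most $\lceil\theta d\rceil$ of them nonzero, such that
$$A\preceq\sum_e z_eb_eb_e^\top\preceq\Big(\frac{\sqrt\theta+1}{\sqrt\theta-1}\Big)^2A.$$

**Gaussian tails.** The singular values of a $\nu\times m$ standard Gaussian matrix, $m\le\nu$, lie within $\sqrt m+t$ of $\sqrt\nu$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Also, $\mathbb P(|\chi^2_\nu/\nu-1|\ge\epsilon)\le2e^{-\nu\epsilon^2/8}$ for $0<\epsilon<1$.

**Fano's inequality.** Suppose an index is uniform on $J$ values and has mutual information $I$ with the data. Then it can be guessed with probability at most $(I+\log2)/\log J$. Moreover, $I$ is at most the average KL divergence to any fixed law.

By Cauchy–Schwarz, a matrix $G$ of rank at most $R$ satisfies
$$\|G\|_F^2\le\Big(i\sum_j\sigma_j^4(G)\Big)^{1/2}+R\,\sigma_i^2(G)\qquad\text{for all } i\le R. \tag{3}$$

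### A.1 Lemmas

The first lemma is classical; see Boman et al. (2005) for the factorization.

**Lemma A.1.** *Let $\Theta=\Sigma^{-1}\in\mathcal M^p(s)$. Then $\Theta=\sum_eb_eb_e^\top$ with at most $s$ terms, where each $b_e$ has one or two nonzero entries. Moreover, $\Theta_T:=(\Sigma_{TT})^{-1}$ is an M-matrix for every $T\subseteq[p]$.*

*Proof.* Put $v=\Sigma\mathbf 1>0$. Since $\Theta v=\mathbf 1$,
$$\Theta=\sum_{i<j}|\Theta_{ij}|v_iv_j\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)^{\!\top}+\sum_i\frac{e_ie_i^\top}{v_i}.$$
Next, $\Theta_T=\Theta_{TT}-\Theta_{TT^c}(\Theta_{T^cT^c})^{-1}\Theta_{T^cT}$, and the subtracted matrix is entrywise nonnegative. ∎

Say that $\Theta_T$ is *$(j,\eta)$-approximable* if some $N\in\mathcal N_j$ supported on $T\times T$ satisfies $e^{-\eta}\Theta_T\preceq N\preceq e^\eta\Theta_T$.

**Lemma A.2.** *Let $\Theta\in\mathcal M^p(s)$ satisfy (T1), and let $1/p\le\eta\le1/2$. Then $\Theta_T$ is $(\lfloor26|T|/\eta^2\rfloor,\eta)$-approximable for every $T$. Also, $\Theta$ is $(s,1/p)$-approximable.*

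*Proof.* Factor $\Theta_T$ by Lemma A.1, sparsify with $\theta=25/\eta^2$, and rescale. This gives a sum $\sum bb^\top$ lying between $e^{-\eta/2}\Theta_T$ and $e^{\eta/2}\Theta_T$, with at most $\min\{26|T|/\eta^2,p^2\}$ terms. For the second claim, omit the sparsification.

Each term satisfies $bb^\top\preceq e^{1/4}\Theta_T$, so $b^\top\Sigma b\le e^{1/4}$. By (T1), $b^\top S_1b\le4$. Replace $b$ by a nearest point $b'$ in the net for its support. Then (T1) gives $\|\Sigma_{TT}^{1/2}(b-b')\|\le\sqrt2p^{-4}$, and hence
$$\big\|\Sigma_{TT}^{1/2}(bb^\top-b'b'^\top)\Sigma_{TT}^{1/2}\big\|\le5p^{-4}.$$
The total relative change is at most $5p^{-2}\le\eta/10$. Finally, $e^{\eta/2}+\eta/10\le e^\eta$ and $e^{-\eta/2}-\eta/10\ge e^{-\eta}$. ∎

**Lemma A.3.** *Let $\Theta=\Sigma^{-1}$ and $\Theta'=\Sigma'^{-1}$ be accepted, with $\Theta_T$ and $\Theta'_T$ both $(j,\eta)$-approximable. If $r\le|T|$ and $\epsilon_{j,r}\le1/2$, then*
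$$\mu_r(\Sigma_{TT},\Sigma'_{TT})\le\exp(4\eta+3\epsilon_{j,r}).$$

*Proof.* Call the left side $\mu$, and let $N,N'$ be the approximations. Then $\mu_r(N^{-1},N'^{-1})\ge e^{-2\eta}\mu$. On the corresponding subspace $W\in\mathcal W_{j,r}$ we therefore have $\Sigma\succeq e^{-4\eta}\mu\,\Sigma'$. This implies $Q_W(\Sigma')\ge e^{-4\eta}\mu\,Q_W(\Sigma)$. By (T2),
$$e^{-4\eta}\mu\le\frac{1+\epsilon_{j,r}}{1-\epsilon_{j,r}}\le e^{3\epsilon_{j,r}}.\qquad∎$$

The next lemma moves a large distortion into a small marginal. Its proof combines Maurey's empirical method with sampling probabilities of the kind used by Spielman and Srivastava (2011).

**Lemma A.4.** *Let $\Sigma\succ0$ and $\Sigma'^{-1}\in\mathcal M^p$. For all integers $r\le p$ and $t\ge96r$, there is a set $T$ with $\lceil r/2\rceil\le|T|\le2t$ such that*
$$\mu_r(\Sigma,\Sigma')\le48\Big(1+\frac{2p}t\Big)\,\mu_{\lceil r/2\rceil}(\Sigma_{TT},\Sigma'_{TT}).$$

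*Proof.* Let $K=\mu_r(\Sigma,\Sigma')$ and $A=\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. Then $A\succeq KP$ for an orthogonal projection $P$ of rank $r$. Write $\Sigma'^{-1}=\sum_eb_eb_e^\top$ as in Lemma A.1, and put $u_e=\Sigma'^{1/2}b_e$, so that $\sum_eu_eu_e^\top=I$.

Draw $e_1,\dots,e_t$ independently with probabilities
$$\pi_e=\frac{\|u_e\|^2}{2p}+\frac{\|Pu_e\|^2}{2r},$$
and let $Y=t^{-1}\sum_{a\le t}u_{e_a}u_{e_a}^\top/\pi_{e_a}$. Since $\mathbb EY=I$,
$$\mathbb E\|YP\|_F^2\le r+\frac1t\sum_e\frac{\|u_e\|^2\|Pu_e\|^2}{\pi_e}\le r\Big(1+\frac{2p}t\Big),$$
$$\mathbb E\|PYP-P\|_F^2\le\frac1t\sum_e\frac{\|Pu_e\|^4}{\pi_e}\le\frac{2r^2}t .$$
By Markov's inequality, some outcome has both quantities at most three times these bounds. Fix such an outcome.

Fewer than $r/4$ squared singular values of $YP$ exceed $12(1+2p/t)$. Fewer than $24r^2/t\le r/4$ singular values of $PYP-P$ exceed $1/2$. Hence the range of $P$ contains a subspace $Z$ of dimension greater than $r/2$ on which
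$$\|Yz\|^2\le12(1+2p/t)\|z\|^2,\qquad\|PYz\|\ge\|z\|/2.$$
In particular, $Y$ is injective on $Z$. Every $y\in YZ$ satisfies
$$y^\top Ay\ge K\|Py\|^2\ge\frac{K\|y\|^2}{48(1+2p/t)}.$$

Let $T$ be the union of the supports of $b_{e_1},\dots,b_{e_t}$. Every $y\in YZ$ equals $\Sigma'^{1/2}w$ for some $w\in\mathbb R^T$. For this $w$ we have $y^\top Ay=w^\top\Sigma w$ and $\|y\|^2=w^\top\Sigma'w$. The Courant–Fischer theorem finishes the proof. ∎

**Lemma A.5.** *Let $q\ge q_0:=(4e)^4$, $k\ge1$ and $R\le kq$ be integers, and put $\ell=\lceil R/q\rceil$. There is a family $\mathcal C$ of binary $R\times kq$ matrices with $|\mathcal C|\ge q^{Rk/4}$, each having $k$ ones per row and at most $\ell$ ones per column. Distinct $M,M'\in\mathcal C$ satisfy*
$$\|M-M'\|_F^2\ge Rk,\qquad\sigma_i^2(M-M')\ge k/2\quad\text{for all } i\le R/384.$$

*Proof.* Divide the rows into $\ell$ groups of size at most $q$, and the columns into $k$ cells of size $q$. For every group and cell, choose an independent uniform injection of the group into the cell. Let $M$ have ones at the chosen positions.

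Write $\mathbf J$ for an all-ones matrix. Then
$$(M-\mathbf J/q)(M-\mathbf J/q)^\top=MM^\top-(k/q)\mathbf J.$$
The diagonal entries of this matrix lie in $[0,k]$. Other entries within a group equal $-k/q$. Entries between groups have mean zero and variance at most $k/q$. Therefore
$$\mathbb E\sum_j\sigma_j^4(M-\mathbf J/q)\le Rk^2+Rk^2/q+R^2k/q\le3Rk^2 .$$
Call $M$ *good* if this sum is at most $6Rk^2$. Good matrices have total probability at least $1/2$.

Each outcome has probability at most $(e/q)^{Rk}$, since $q(q-1)\cdots(q-b+1)\ge(q/e)^b$ for $b\le q$. At most $2^{Rk}q^{Rk/2}$ outcomes differ from a given one in fewer than half of the $Rk$ choices. Greedy selection thus gives at least $\frac12(\sqrt q/2e)^{Rk}\ge q^{Rk/4}$ good matrices, any two of which differ in at least half of the choices.

For two of these, $\|M-M'\|_F^2\ge Rk$. The triangle inequality for the Schatten 4-norm gives $\sum_j\sigma_j^4(M-M')\le96Rk^2$. Now apply (3). ∎

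### A.2 Proof of Theorem 4.1

**The true matrix is accepted.** Let $\nu=\lfloor n/2\rfloor$. For small $c_1$ we have $m\le\nu/100$ and $m\log(ep/m)\le\nu/400$. Apply the singular value bound with $t=\sqrt\nu/10$ to each whitened set of $m$ coordinates. A union bound shows that (T1) fails for $\Sigma^\star$ with probability at most $2e^{-\nu/400}$.

Given $S_1$, the variable $\lceil n/2\rceil\,r\,Q_W(\Sigma^\star)$ is $\chi^2$ with $\lceil n/2\rceil r$ degrees of freedom. So (T2) fails with probability at most
$$\sum_{r\le p}\sum_{j\ge1}p^{22j}\cdot2p^{-25j}\le4p^{-2}.$$

Thus $\Theta^\star$ is accepted with probability at least $1-1/p$. On this event $\widehat\Theta$ is accepted and lies in $\mathcal S(s)$. Let $(\Sigma,\Sigma')$ be either ordering of $(\Sigma^\star,\widehat\Theta^{-1})$. To bound $D_r$, it suffices to bound $\mu_r(\Sigma,\Sigma')$. Put $x=p\log p/(nr)\ge1/p$ and $x_0=204^{-4}$.

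**The case $x\le x_0$.** Take $T=[p]$, $\eta=x^{1/4}$ and $j=\lfloor26p/\eta^2\rfloor$. Then $\epsilon_{j,r}\le102x^{1/4}\le1/2$. Lemmas A.2 and A.3 give
$$\mu_r(\Sigma,\Sigma')\le\exp(310x^{1/4})\le1+Cx^{1/4}.$$
If $\sqrt{sx/p}\le x^{1/4}$, take instead $j=s$ and $\eta=1/p$. Then $\epsilon_{j,r}=20\sqrt{sx/p}\le1/2$, and the same lemmas give $\mu_r(\Sigma,\Sigma')\le1+C\sqrt{sx/p}$.

**The case $x>x_0$.** Take $t=\lfloor10^{-6}nr/\log p\rfloor$, which is at least $96r$ for large $C_0$. Let $T$ be the set given by Lemma A.4. By Lemma A.2, both marginal precision matrices are $(208t,1/2)$-approximable. The choice of $t$ ensures $\epsilon_{208t,\lceil r/2\rceil}\le1/2$. Lemmas A.3 and A.4 now give
$$\mu_r(\Sigma,\Sigma')\le48e^{7/2}(1+2p/t)\le Cx .$$

**The refinement for $r=1$.** Use Lemma A.4 with $t=\lfloor m/2\rfloor$. Since $|T|\le m$, (T1) gives $\mu_1(\Sigma_{TT},\Sigma'_{TT})\le4$. Hence $D_1\le Cp/m\le C(p/n)\log(ep/n)$.

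The bounds for $\bar D_r$ follow from (1). Indeed, $\psi$ is increasing and $p\log p/(nh)\le1$, so $D_h-1\le C\min\{1,\psi(x)\}$. ∎

### A.3 Proof of Theorem 4.2

Put $x=pL/(nr)$. Both losses are unchanged by a known rescaling of the coordinates. It therefore suffices to give families of *M*-matrices that become diagonally dominant under one common rescaling.

**The case $x\ge1$.** Here $\psi(x)\le2x$.

*Construction.* Let $R=2^{20}r\le p/100$ and $\beta^2=\log R/(10n)$. Take $R$ independent standard normal hubs $z_1,\dots,z_R$, and $p-R$ leaves
$$y_j=\beta z_{\omega_j}+\xi_j .$$
The $\xi_j$ are independent standard normal variables. The labels $\omega_j$ are drawn once, independently and uniformly from $[R]$.

In the coordinates $y'_j=y_j/\beta$, the precision matrix has quadratic form
$$\sum_lz_l^2+\beta^2\sum_j(y_j'-z_{\omega_j})^2.$$
So it lies in $\mathcal M_D^p(3p)$, and its graph is a forest. We work in the original coordinates.

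Let $M$ be the $(p-R)\times R$ incidence matrix of the labels. The leaves have covariance $I+\beta^2MM^\top$, and $\Sigma^\star-I$ has rank at most $2R$.

*Reduction to a projection.* Let $\alpha$ be the $(h-2R)$-th largest eigenvalue of $\widehat\Theta$. Weyl's inequality gives $\mu_h\le\alpha$. Intersect the span of the top $h-2R$ eigenvectors of $\widehat\Theta$ with the leaf coordinates, and let $P$ project onto this intersection. Then $P$ depends only on the estimate, $\widehat\Theta\succeq\alpha P$, and $\operatorname{tr}P\ge p/2-3R\ge0.47p$. The $r$-th eigenvalue of $P\Sigma^\star P$ equals $1+\beta^2\sigma_r^2(PM)$. Consequently,
$$\bar D_r\ge\mu_r/\mu_h\ge1+\beta^2\sigma_r^2(PM). \tag{4}$$

*The posterior.* Given the data, the labels are independent. Let $\pi_j\in\mathbb R^R$ be the posterior law of $\omega_j$. It depends only on the observations of the hubs and of leaf $j$. The mutual information between $\omega_j$ and these observations is at most $n\beta^2/2$. By Fano's inequality,
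$$\mathbb E\|\pi_j\|^2\le\mathbb E\max_l\pi_j(l)\le\frac1{20}+\frac{\log2}{\log R}\le\frac1{10}.$$
Conditional independence gives $\mathbb E[MM^\top\mid\text{data}]\succeq\operatorname{diag}(1-\|\pi_j\|^2)$. Therefore $\mathbb E\|PM\|_F^2\ge0.47p-0.1p\ge p/3$. Since $\|PM\|_F^2\le p$ always, we have $\|PM\|_F^2\ge p/6$ with probability at least $1/5$.

*Conclusion.* The quantity $\sum_j\sigma_j^4(M)$ is the sum of the squared numbers of leaves at the hubs. Its mean is at most $2p^2/R$, so it is at most $20p^2/R$ with probability at least $9/10$.

Both events hold with probability at least $1/10$. In that case (3) gives
$$p/6\le p\sqrt{20r/R}+R\,\sigma_r^2(PM),$$
so $\sigma_r^2(PM)\ge p/(12R)$. By (4),
$$\bar D_r\ge1+\frac{p\log R}{120nR}\ge1+cx.$$
This holds with probability at least $1/10$ on average over the labels, and hence for some fixed labeling.

**The case $x\le1$.** Let $\phi=\min\{x^{1/4},\sqrt{sx/p}\}$, so that $\phi\le1$ and $\psi(x)\le2\phi$.

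*Parameters.* For a small absolute constant $a\le1/3072$, set
$$R=768r\le\frac p4,\qquad k=\Big\lceil\frac{an\phi^2}L\Big\rceil,\qquad q=\Big\lfloor\frac p{2k}\Big\rfloor,\qquad\tau^2=\frac{a\phi^2}{128k}.$$
If $k=1$, then $q=\lfloor p/2\rfloor$. If $k\ge2$, then $k\le2an$ and $q\ge p/(8an)$. In both cases $q\ge q_0$, $L\le2\log q$ and $R\le p/4\le kq\le p/2$. So Lemma A.5 applies. For $M\in\mathcal C$, define
$$\Theta_M=\begin{pmatrix}I_R&-\tau M\\-\tau M^\top&I_{kq}\end{pmatrix}\oplus I_{p-R-kq}.$$

*Membership.* Since $rn\phi^2/L=p\phi^2/x\le\min\{s,p/\phi^2\}$, we have
$$Rk\le p/4+768a\min\{s,p/\phi^2\}.$$
Thus $\Theta_M$ has $p+2Rk\le s$ nonzero entries. Also $\ell\le1+4Rk/p\le2+\phi^{-2}$, so
$$\|\tau M\|^2\le\tau^2k\ell\le1/4.$$
Hence $\Theta_M$ is an *M*-matrix with spectrum in $[1/2,3/2]$.

Let $v$ equal $\ell\tau$ on the second block and $1$ elsewhere. Then $\Theta_Mv\ge0$ for every $M\in\mathcal C$. It follows that $\operatorname{diag}(v)\,\Theta_M\operatorname{diag}(v)\in\mathcal M_D^p(s)$.

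*Information.* For $|u|\le1/2$ we have $u/(1-u)+\log(1-u)\le2u^2$. So the KL divergence from the $n$-sample law under $\Theta_M$ to that under $I$ is at most
$$n\|\Theta_M-I\|_F^2=2n\tau^2Rk\le\frac{RkL}{64}\le\frac18\log|\mathcal C|.$$
By Fano's inequality, a uniformly chosen $M$ cannot be identified with probability greater than $1/2$.

*Separation.* Let $M\ne M'$, with covariance matrices $\Sigma$ and $\Sigma'$. The nonzero eigenvalues of $\Theta_M-\Theta_{M'}$ are $\pm\tau\sigma_i(M-M')$. By Lemma A.5, at least $2r$ eigenvalues of each sign have magnitude at least $\tau\sqrt{k/2}=\phi\sqrt a/16$. Both precision matrices are at most $\frac32I$, so
$$\mu_{2r}(\Sigma,\Sigma')\ge K\quad\text{and}\quad\mu_{2r}(\Sigma',\Sigma)\ge K,\qquad\text{where } K=1+\phi\sqrt a/24 .$$

Write $\widehat\Sigma=\widehat\Theta^{-1}$ and $\kappa(\Sigma)=\mu_r(\Sigma,\widehat\Sigma)\,\mu_r(\widehat\Sigma,\Sigma)$. By (2), $\kappa(\Sigma)\kappa(\Sigma')\ge K^2$. So at most one member of the family has $\kappa<K$, and the estimator identifies the truth whenever $\kappa(\Sigma^\star)<K$.

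For some $M$, therefore, with probability at least $1/2$,
$$\bar D_r^2\ge\mu_r/\mu_{p+1-r}=\kappa(\Sigma^\star)\ge K .$$
This gives $\bar D_r\ge1+c\phi$. ∎

### A.4 Proofs of Propositions 4.4 and 4.5

*Proof of Proposition 4.4.* Repeat the second case above with $\phi=\min\{1,\sqrt{sx/p}\}$. The sparsity and information bounds used only $\phi\le1$ and $\phi^2\le sx/p$, together with the bound on the spectrum, which we now restore.

The bipartite graph of each $M\in\mathcal C$ has maximum degree at most $k$, because $R\le kq$ gives $\ell\le k$. Marcus et al. (2015) proved that every bipartite graph of maximum degree at most $d$, $d\ge2$, has a signing of norm at most $2\sqrt{d-1}$. Taking $d=k+1$, replace $M$ by a signing $\widetilde M$ with $\|\widetilde M\|\le2\sqrt k$. Then $\|\tau\widetilde M\|\le1/2$.

For distinct members of the family,
$$Rk\le\|\widetilde M-\widetilde M'\|_F^2\le32rk+R\,\sigma_{2r}^2(\widetilde M-\widetilde M').$$
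So $\sigma_{2r}^2(\widetilde M-\widetilde M')\ge k/2$, and the separation argument applies unchanged. ∎

*Proof of Proposition 4.5.* Let $\lambda_0=\sqrt{\log p/n}\le1/160$ and $b=\lfloor\min\{\sqrt{s/(2r)},p/r\}\rfloor\ge80$. Let $\Sigma^\star$ consist of $r$ diagonal blocks $I_b+\lambda_0\mathbf 1\mathbf 1^\top$, followed by an identity block. Each of the $r$ blocks has inverse
$$I_b-\frac{\lambda_0}{1+b\lambda_0}\mathbf 1\mathbf 1^\top .$$
Hence $\Theta^\star\in\mathcal M_D^p(s)$.

By Bernstein's inequality (Soloff et al., 2020, Lemma 8), with probability at least $1-2/p$,
$$\max_{i,j}|S_{ij}-\Sigma^\star_{ij}|\le2\max_i\Sigma^\star_{ii}\,\big(\sqrt6\lambda_0+3\lambda_0^2\big).$$
On this event, every entry of $S-I$ has magnitude at most $20\lambda_0\le\lambda$.

On $\mathcal S$, the first-stage penalty equals $-\lambda\sum_{i\ne j}\Theta_{ij}$. At $\operatorname{diag}(1/S_{ii})$, the gradient of the objective vanishes on the diagonal and equals $S_{ij}-\lambda\le0$ elsewhere. This matrix is therefore the unique minimizer over both constraint sets. Since $p_\lambda(0)=\lambda$, every later stage solves the same problem.

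The matrix $\Sigma^\star$ has $r$ eigenvalues equal to $1+b\lambda_0$, and the rest equal one. Thus
$$\mu_r\ge\frac{1+b\lambda_0}{1+20\lambda_0},\qquad\mu_h\le\frac1{1-20\lambda_0}.$$
It follows that
$$\min\{D_r,\bar D_r\}\ge(1+b\lambda_0)(1-40\lambda_0)\ge1+b\lambda_0/4 .\qquad∎$$
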